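\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Sidak}{\v{S}id\'ak}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf A TWO-SIDED SLEPIAN THEOREM}
\vspace{2pt}
\centerline{\large\bf FOR SIMULTANEOUS CONFIDENCE BANDS}
\vspace{.55cm}

\begin{quotation}\small
\noindent {\it Abstract:}
Simultaneous confidence bands for functional data are calibrated by the probability that a centered Gaussian process stays between two curves $-b$ and $b$. We determine exactly when one covariance function gives more coverage than another. Every band has at least as much coverage under $R$ as under $S$ if and only if $\det(R(x_j,x_k))\le \det(S(x_j,x_k))$ for every finite set of points. More precisely, the ratio of the probabilities that two centered normal laws give to a symmetric rectangle lies between the smallest and the largest square root of a ratio of principal minors, and both bounds are sharp. The Gaussian correlation inequality is a special case. The proof is an elementary minimum principle and uses no earlier Gaussian inequality. Applications are given to tapered correlation estimates and missing data, to sharp thresholds for rough curves, and to finite sample inference under a working covariance.
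\end{quotation}

\section{Introduction}

A simultaneous confidence band (SCB) for the mean of a sample of curves rests on one quantity, the probability that a centered Gaussian process stays within given symmetric limits. Degras (2011) established this reduction for local linear estimators and computed the threshold of the band by simulation. The same probability governs the spline bands of Cao, Yang and Todem (2012), the bands for dependent or incomplete curves of Dette, Kokot and Aue (2020) and Bastian and Kutta (2026), and the constructions of Telschow and Schwartzman (2022) and Liebl and Reimherr (2023). In the last of these the threshold varies over the domain.

The covariance used for calibration is seldom the true one. It is estimated, regularized, or replaced by a model, and one needs to know in which direction the coverage moves. Degras (2011) shrinks the empirical correlation before simulating, observes that the threshold grows as the correlation weakens, and argues in his Section 7 from the principle that stronger correlation makes exceedances less likely. For one-sided bands this principle is the inequality of Slepian (1962), which settles the matter: at equal variances, all one-sided probabilities are ordered if and only if the correlations are. For two-sided bands the principle is false (\Sidak, 1968). The question is what should replace it.

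Several sufficient conditions are known. Coverage decreases when a nonnegative definite matrix is added to the covariance (Anderson, 1955), when the coordinates are made independent (Khatri, 1967; \Sidak, 1967), and when the correlations of one coordinate are all reduced in the same proportion (\Sidak, 1968). Karlin and Rinott (1981) and B{\o}lviken (1982) obtained inequalities under total positivity. That coverage decreases when two groups of coordinates are made independent is the Gaussian correlation inequality. It was open for decades until Royen (2014) proved it; see also Lata{\l}a and Matlak (2017). Milman (2025) derived it again from the inverse Brascamp--Lieb inequality of Nakamura and Tsuji (2024).

Royen's work is the closest to ours, and the role of principal minors is already visible there. He differentiates the probability of a rectangle along a segment of covariance matrices and finds a combination of the derivatives of the principal minors, with coefficients of one sign. This compares two matrices when they are joined by a smooth path along which every principal minor is monotone. Royen (2015) obtains in this way a Slepian-type inequality for reference matrices whose inverse has nonpositive off-diagonal entries. In general, however, two matrices with ordered minors are joined by no such path.

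We prove that no path is needed. The ordering of the principal minors is necessary and sufficient for the ordering of all two-sided probabilities. When the minors are not ordered, they still give the exact range of the ratio of the two probabilities. The proof rotates two independent copies of a Gaussian vector by $45^\circ$ and examines the case of equality at an extremal point. This device comes from the study of Gaussian extremizers (Lieb, 1990; Nakamura and Tsuji, 2024), and the rotation was applied to the correlation problem by Schechtman, Schlumprecht and Zinn (1998). Our observation is that it applies to the ratio of two arbitrary rectangle probabilities, and forces the extreme values of that ratio to occur when every side is zero or infinite.

Section 2 fixes the setting and Section 3 states the comparison theorem. Section 4 draws consequences for confidence bands, and Section 5 indicates what remains open. The Appendix contains the proofs.

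\section{Model and coverage function}

Consider the regression model
\begin{equation}\label{model}
Y_{ij}=\mu(x_j)+Z_i(x_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p,
\end{equation}
with design points $x_j$ in $T=[0,1]^d$, independent copies $Z_i$ of a centered process, and measurement errors $\varepsilon_{ij}$. Let $R$, $\sigma^2$ and $\rho$ be the covariance, variance and correlation functions of the $Z_i$. We write $\GG(0,R)$ for the centered Gaussian process with covariance $R$. All covariance functions on $T$ are assumed to be such that this process has continuous paths.

Under conditions on smoothness, design and bandwidth, Theorem 1 of Degras (2011) states that the local linear estimator satisfies $\sqrt n(\widehat\mu-\mu)\to\GG(0,R)$ weakly in $C(T)$. For a continuous $b>0$, the band $\widehat\mu\pm b/\sqrt n$ then has limiting coverage
\[
F_R(b)=\PP\big(|\GG(0,R)(x)|\le b(x)\ \text{for all } x\in T\big).
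\]
We use this notation for any function $b:T\to[0,\infty]$. The threshold of the standardized band $\widehat\mu\pm c\,\widehat\sigma/\sqrt n$ at level $1-\gamma$ is
\[
c_\gamma(\rho)=\inf\{c>0: F_\rho(c)\ge1-\gamma\}.
\]
The limit theorem serves only to interpret these quantities. No proof below depends on it.

On a finite grid the covariance is a $p\times p$ nonnegative definite matrix $A$, and we put
\[
F_A(b)=\PP(|X|\le b),\qquad X\sim N_p(0,A).
\]
Absolute values, inequalities, minima $\wedge$ and maxima $\vee$ of vectors are taken componentwise. For $J\subset\{1,\dots,p\}$, let $A_J$ be the principal submatrix indexed by $J$, with $\det A_\emptyset=1$. We write
\[
A\preceq B\quad\text{if}\quad \det A_J\le\det B_J\ \text{ for all } J .
\]
For covariance functions, $R\preceq S$ means that $\det(R(x_j,x_k))\le\det(S(x_j,x_k))$ for all $p\ge1$ and all $x_1,\dots,x_p\in T$.

\section{The comparison theorem}

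The main result concerns finite grids.

\begin{theorem}\label{main}
Let $A$ and $B$ be $p\times p$ covariance matrices and let $\kappa>0$. The following are equivalent:
\begin{itemize}
\item[(i)] $F_A(b)\ge\kappa F_B(b)$ for all $b\in[0,\infty]^p$;
\item[(ii)] $\kappa^2\det A_J\le\det B_J$ for all $J\subset\{1,\dots,p\}$, including $J=\emptyset$.
\end{itemize}
In particular, $F_A\ge F_B$ if and only if $A\preceq B$. If $A$ and $B$ are nonsingular, then for all $b\in(0,\infty)^p$,
\begin{equation}\label{ratio}
\min_J\left(\frac{\det B_J}{\det A_J}\right)^{1/2}\le\ \frac{F_A(b)}{F_B(b)}\ \le\ \max_J\left(\frac{\det B_J}{\det A_J}\right)^{1/2}.
\end{equation}
The two bounds are the infimum and the supremum of the ratio. Both inequalities are strict unless $A$ and $B$ have the same principal minors.
\end{theorem}

The criterion involves no constant depending on $p$, so it passes to the continuum.

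\begin{theorem}\label{process}
For covariance functions $R$ and $S$ on $T$, the following are equivalent:
\begin{itemize}
\item[(i)] $R\preceq S$;
\item[(ii)] $F_R(b)\ge F_S(b)$ for every function $b:T\to[0,\infty]$;
\item[(iii)] $F_R(b)\ge F_S(b)$ for every continuous function $b:T\to(0,\infty)$.
\end{itemize}
In particular, correlation functions with $\rho_1\preceq\rho_2$ satisfy $c_\gamma(\rho_1)\le c_\gamma(\rho_2)$ for all $\gamma\in(0,1)$.
\end{theorem}

\noindent{\it Remarks.}
\begin{enumerate}
\item {\it Classical inequalities.} Any determinant inequality that is inherited by principal submatrices now yields a Gaussian inequality. (For those quoted in this paper, see Horn and Johnson, 2013, Sections 7.7--7.8.) The monotonicity of the determinant on nonnegative definite matrices gives Anderson's covariance comparison, and Hadamard's inequality gives that of Khatri and \Sidak. If $B$ is the block diagonal part of $A$, with blocks $I$ and $I^c$, then $A\preceq B$ by Fischer's inequality. Hence
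\[
\PP(|X|\le b)\ \ge\ \PP(|X_I|\le b_I)\,\PP(|X_{I^c}|\le b_{I^c}),
\]
which is the Gaussian correlation inequality. For this pair of matrices, the upper bound in \eqref{ratio} is a reverse inequality of the kind given by Shao (2003).

\item {\it Stronger correlation is not enough.} The phenomenon noted by \Sidak\ (1968) can be read off a determinant. Take $p=3$, unit variances, $A_{13}=A_{23}=1/2$ and $A_{12}=t$. Then $\det A=1/2+t/2-t^2$ increases on $[0,1/4]$, so some bands lose coverage as the correlation $t$ grows. Near $t=0$ this happens at every constant threshold $c$. Indeed the identity of Plackett (1954) gives
\[
\frac{\partial}{\partial t}F_A(c,c,c)\Big|_{t=0}=\frac{e^{-c^2}}{\pi}\Big\{\PP(|c+\eta|\le c)-\PP(|\eta|\le c)\Big\}<0,\qquad \eta\sim N(0,\tfrac12).
\]

\item {\it Absence of a monotone path.} Let $A$ and $B$ be the $3\times3$ correlation matrices with all off-diagonal entries equal to $-r$ and to $r$, respectively, where $0<r<1/2$. Their principal minors of orders 1 and 2 agree, and $\det B-\det A=4r^3$. Thus $F_A>F_B$ on $(0,\infty)^3$. Along a continuous path of covariance matrices from $A$ to $B$ with monotone principal minors, every entry would keep its absolute value. No such path exists.

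\item {\it The exact price of a wrong covariance.} Suppose that bands are calibrated under $S$ and then widened by a factor $\lambda>0$. Apply Theorem \ref{process} to $\lambda^{-2}R$ and $S$. The widened bands are valid under $R$, for all shapes and all levels, if and only if
\[
\lambda\ \ge\ \sup_{p\ge1}\ \sup_{x_1,\dots,x_p}\left(\frac{\det (R(x_j,x_k))}{\det (S(x_j,x_k))}\right)^{1/(2p)},
\]
with the convention $0/0=0$.

\item {\it Vector-valued curves.} Let $X=(X_1,\dots,X_p)$ and $W=(W_1,\dots,W_p)$ be centered Gaussian vectors with blocks $X_j,W_j\in\RR^{d_j}$. Then
\[
\PP(X_j\in K_j\text{ for all }j)\ \ge\ \kappa\,\PP(W_j\in K_j\text{ for all }j)
\]
holds for all closed convex sets $K_j=-K_j$ if and only if $\kappa^2\det\cov(LX)\le\det\cov(LW)$ for every $L=\mathrm{diag}(L_1,\dots,L_p)$. Here $L_j$ has $d_j$ columns and any number of rows, possibly none. To see this, apply Theorem \ref{main} to $LX$ and $LW$. Passing to a principal submatrix amounts to deleting rows of $L$, and each nonempty $K_j$ is a countable intersection of symmetric slabs.

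\item {\it Random widths.} The inequalities hold for each $b$, so they can be integrated over a random $b$ that is independent of the process and has the same law on both sides. They therefore hold for multivariate $t$ laws with common degrees of freedom.
\end{enumerate}

\section{Applications}

\subsection{Shrinkage, tapering and missing data}

There is one general way of weakening correlations for which the heuristic principle is always right. Let $A\circ C$ denote the entrywise product. Oppenheim's inequality states that $\det(A\circ C)\ge\det A$ when $A$ is a covariance matrix and $C$ a correlation matrix. It applies to every principal submatrix, so $A\preceq A\circ C$, and Theorems \ref{main} and \ref{process} give the following.

\begin{corollary}\label{schur}
For every covariance matrix $A$ and every correlation matrix $C$,
\[
F_{A\circ C}(b)\le F_A(b),\qquad b\in[0,\infty]^p .
\]
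Likewise, for correlation functions $\rho$ and $C$ on $T$, we have $c_\gamma(\rho C)\ge c_\gamma(\rho)$ for all $\gamma\in(0,1)$.
\end{corollary}

No condition is placed on the signs or the structure of $A$ and $C$. The choice $C_{jk}=\lambda_j\lambda_k$ for $j\neq k$, with $\lambda_j\in[0,1]$, is the theorem of \Sidak\ (1968) and covers linear shrinkage towards the identity. Two diagonal blocks of ones give Royen's theorem. Taking for $A$ an empirical correlation matrix, we see that any nonnegative definite taper with unit diagonal can only raise the simulated threshold. This holds sample by sample. Tapering thus never lowers the actual coverage of the standardized band, whatever the sample size and the law of the data.

Missing data act in the same way. Suppose that curve $i$ is observed, without noise, at the points where an indicator $O_i(x)$ equals 1. Let the $O_i$ be independent and identically distributed, and independent of the curves. Put $\pi(x,x')=\EE\, O_1(x)O_1(x')$ and assume $\pi(x,x)>0$. The pointwise mean of the available curves has limiting correlation $\rho C$, where
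\[
C(x,x')=\frac{\pi(x,x')}{\sqrt{\pi(x,x)\,\pi(x',x')}}
\]
(see Kraus, 2019). This $C$ is a correlation function. So, on any grid, the threshold is at least that of complete data, for every such pattern of missingness.

\subsection{When pairwise comparisons suffice}

Theorem \ref{main} also identifies situations in which only pairs of points need to be examined. A correlation matrix $B$ is called {\it Markov} if $B_{jl}=B_{jk}B_{kl}$ for $j\le k\le l$. A nonsingular covariance matrix is called a {\it potential} if its inverse has nonpositive off-diagonal entries and nonnegative row sums. With $e_1,\dots,e_p$ the canonical basis, let
\[
\mathcal V=\{e_j: 1\le j\le p\}\cup\{e_j-e_k: 1\le j<k\le p\}.
\]
The numbers $v^\top Av$, $v\in\mathcal V$, are the variances of the values and of the increments.

\begin{theorem}\label{pairs}
\begin{itemize}
\item[(a)] Let $A$ and $B$ be correlation matrices. Assume that $B$ is Markov, or that $A_{jk}\le0$ for all $j\ne k$. Then $F_A\ge F_B$ if and only if $|A_{jk}|\ge|B_{jk}|$ for all $j,k$.
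\item[(b)] Let $B$ be nonsingular. The inequality $F_A\ge F_B$ holds for all covariance matrices $A$ with $A_{jj}=B_{jj}$ and $A_{jk}\ge B_{jk}$ for all $j,k$, if and only if $B^{-1}$ has nonpositive off-diagonal entries.
\item[(c)] Let $B$ be nonsingular. The inequality $F_A\ge F_B$ holds for all covariance matrices $A$ with $v^\top Av\le v^\top Bv$ for all $v\in\mathcal V$, if and only if $B$ is a potential.
\end{itemize}
\end{theorem}

Part (b) lists all nonsingular reference laws for which Slepian's statement remains true for two-sided bands. Its sufficiency half is essentially due to Royen (2015). His interpolation would also give the sufficiency half of (c), and hence another route to the two corollaries below. Part (a) allows different sign patterns and includes the pair of Remark 3.

\subsection{A sharp threshold for rough curves}

For differentiable processes on an interval, the tube inequality of Naiman (1986) bounds the threshold in terms of the length of a curve. That length is infinite for rough processes, such as the Ornstein--Uhlenbeck process in the simulations of Degras (2011). Degras also reports that Borell's inequality is too conservative for calibration. For $d=1$ we replace the length by
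\[
\Theta(\rho)=\sup\ \sum_{k=1}^m\log\frac1{|\rho(t_{k-1},t_k)|},
\]
where the supremum is over all partitions $0=t_0<\dots<t_m=1$. This is finite if $\rho$ is positive and $1-\rho(x,x')=\mathcal O(|x-x'|)$ uniformly.

Let $U$ be the stationary Gaussian process with covariance $e^{-|s-t|}$, and put
\[
\Psi(c,\theta)=\PP\Big(\sup_{0\le t\le\theta}|U(t)|\le c\Big).
\]
This function has a classical eigenfunction expansion and has been tabulated (DeLong, 1981).

\begin{corollary}\label{rough}
Let $d=1$.
\begin{itemize}
\item[(a)] If $\Theta(\rho)\le\theta<\infty$, then $F_\rho(c)\ge\Psi(c,\theta)$ for all $c>0$. Equality holds for $\rho(x,x')=e^{-\theta|x-x'|}$.
\item[(b)] Let $0<\beta\le1/2$. Suppose that $G=\GG(0,R)$ satisfies $G(0)=0$ and $\EE(G(x)-G(x'))^2\le|x-x'|^{2\beta}$ for all $x,x'$. Then $F_R(b)\ge F_S(b)$ for every $b$, where $S$ is the covariance of standard fractional Brownian motion with index $\beta$.
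\end{itemize}
\end{corollary}

By (a), the solution $c$ of $\Psi(c,\theta)=1-\gamma$ is the smallest threshold that is valid over the whole class $\{\rho:\Theta(\rho)\le\theta\}$. The first simulation model of Degras (2011) is least favorable in this class for $\theta=20\log(10/9)$. If $\rho$ vanishes somewhere, one can apply (a) on subintervals and multiply the bounds, by Remark 1.

\subsection{Finite sample inference under a working covariance}

The variances in Theorem \ref{pairs}(c) can be estimated uniformly even when $p$ is much larger than $n$. Suppose that the vectors $(Y_{i1},\dots,Y_{ip})^\top$ in \eqref{model} are independent and normal, with an arbitrary common covariance matrix $A$, and that $n\ge2$. Let $\overline Y_j$ and $\widehat A$ be the sample means and the unbiased sample covariance matrix.

Choose a potential $B$ and half-widths $b\in(0,\infty)^p$ with $F_B(b)\ge1-\gamma$. Both may be measurable functions of $\widehat A$. For example, $B$ may be a fitted Ornstein--Uhlenbeck covariance. For $\delta\in(0,1)$, let $q$ be the quantile of order $\delta/|\mathcal V|$ of the law $\chi^2_{n-1}/(n-1)$, and set
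\[
\widehat\lambda^{\,2}=\frac1q\,\max_{v\in\mathcal V}\frac{v^\top\widehat Av}{v^\top Bv}.
\]

\begin{corollary}\label{finite}
For all $n\ge2$, $p\ge1$, $\mu$ and $A$,
\[
\PP\Big(|\overline Y_j-\mu(x_j)|\le\widehat\lambda\, b_j/\sqrt n,\quad 1\le j\le p\Big)\ \ge\ (1-\gamma)(1-\delta).
\]
\end{corollary}

The working model may be wrong without affecting validity. If $B=A$ and $\log(p/\delta)=o(n)$, chi-square tail bounds give $\widehat\lambda\to1$ in probability, so the correction is asymptotically free. The same argument based on Anderson's inequality would need the bound $v^\top Av\le v^\top\widehat Av/q$ for all $v\in\RR^p$, which is impossible when $A$ is nonsingular and $p\ge n$.

\section{Discussion}

For two-sided bands, the right meaning of ``more strongly correlated'' is ``having smaller generalized variance at every finite set of points''. Sets of two points give the usual comparison of absolute correlations. The larger sets account for all failures of the two-sided form of Slepian's inequality.

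The necessity of the condition refers to bands of all shapes and all levels. At one fixed level, or for constant thresholds only, two coverages may be ordered although the minors are not. The condition is then sufficient only.

The results concern centered processes. A known bound on the smoothing bias can be added to the half-width, since $b$ is arbitrary, but no comparison is claimed between shifted rectangles.

It remains open whether $\rho_1\preceq\rho_2$ orders the exact coverages of pointwise studentized bands for a finite number of Gaussian curves. Remark 6 does not apply there, because the law of $\widehat\sigma/\sigma$ changes with the correlation function.

\appendix

\section{Proof of Theorem \ref{main}}

Section A.1 shows that a nonconstant ratio $F_A/F_B$ cannot attain its infimum in $(0,\infty)^p$. Section A.2 extends the ratio to the compact cube $[0,\infty]^p$. It has the same form on each face, so its minimum is attained at a vertex. Section A.3 treats singular matrices and the converse.

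\subsection{A strong minimum principle}

\begin{lemma}\label{minimum}
Let $A$ and $B$ be nonsingular $m\times m$ covariance matrices and let $\kappa>0$. Suppose that $F_A\ge\kappa F_B$ on $(0,\infty)^m$, with equality at some $b^*\in(0,\infty)^m$. Then $\kappa=1$ and $F_A=F_B$.
\end{lemma}

\begin{proof}
Extend $F_A$ and $F_B$ by zero outside $(0,\infty)^m$. They are then the distribution functions of $|X|$ and $|W|$, where $X\sim N_m(0,A)$ and $W\sim N_m(0,B)$. The function $D=F_A-\kappa F_B$ is continuous and nonnegative on $\RR^m$.

Let $X'$ and $W'$ be copies of $X$ and $W$, the four vectors being independent. The vectors $(X+X')/\sqrt2$ and $(X-X')/\sqrt2$ are independent and distributed as $X$. Since $|s+t|\vee|s-t|=|s|+|t|$ for real $s$ and $t$, we obtain the first of the identities
\begin{equation}\label{double}
F_A(b)^2=\PP\big(|X|+|X'|\le\sqrt2\,b\big),\qquad F_B(b)^2=\PP\big(|W|+|W'|\le\sqrt2\,b\big),
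\end{equation}
and the second follows in the same way. Conditioning on $X$, or on $W$, we deduce that
\begin{align*}
\EE\,D\big(\sqrt2\,b-|X|\big)&=F_A(b)^2-\kappa\,\PP\big(|X|+|W|\le\sqrt2\,b\big),\\
\EE\,D\big(\sqrt2\,b-|W|\big)&=\PP\big(|X|+|W|\le\sqrt2\,b\big)-\kappa\,F_B(b)^2 .
\end{align*}
Adding $\kappa$ times the second line to the first cancels the mixed term:
\begin{equation}\label{key}
F_A(b)^2-\kappa^2F_B(b)^2=\EE\,D\big(\sqrt2\,b-|X|\big)+\kappa\,\EE\,D\big(\sqrt2\,b-|W|\big).
\end{equation}

At $b=b^*$ the left side of \eqref{key} is zero. Both terms on the right are nonnegative, so both vanish. The vector $|X|$ has a positive density on $(0,\infty)^m$ and $D$ is continuous. Therefore $D(b)=0$ for all $b\le\sqrt2\,b^*$.

In particular $D(\sqrt2\,b^*)=0$, and the argument can be repeated from that point. After $k$ steps, $D$ vanishes on $\{b\le2^{k/2}b^*\}$. Hence $D\equiv0$, and letting all $b_j\to\infty$ gives $\kappa=1$.
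\end{proof}

\subsection{Behavior on the boundary}

Let $A$ and $B$ be nonsingular. For disjoint index sets $M$ and $J$, let $A_{M|J}$ be the conditional covariance matrix of $X_M$ given $X_J$. It is nonsingular, and the law of $X_M$ given $X_J=0$ is $N(0,A_{M|J})$. Define $B_{M|J}$ similarly.

\begin{lemma}\label{boundary}
The ratio $F_A/F_B$ extends from $(0,\infty)^p$ to a positive continuous function $H$ on $[0,\infty]^p$. If $J=\{j:b_j=0\}$ and $M=\{j:0<b_j<\infty\}$, then
\begin{equation}\label{face}
H(b)=\left(\frac{\det B_J}{\det A_J}\right)^{1/2}\frac{F_{A_{M|J}}(b_M)}{F_{B_{M|J}}(b_M)},
\end{equation}
where the last fraction equals 1 if $M=\emptyset$.
\end{lemma}

\begin{proof}
Let $\phi_A$ be the density of $N_p(0,A)$. For $b\in[0,\infty]^p$ define
\[
\widetilde F_A(b)=\int_{\RR^p}\phi_A\big((b_1\wedge1)u_1,\dots,(b_p\wedge1)u_p\big)\,\mathbf 1\{|u|\le b\vee1\}\,du .
\]
For $b\in(0,\infty)^p$, a change of variables gives $\widetilde F_A(b)=F_A(b)/\prod_j(b_j\wedge1)$.

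There are constants $K,a>0$ such that $\phi_A(y)\le K\exp(-a\sum_j y_j^2)$. On the domain of integration, $|u_j|>1$ implies $b_j\wedge1=1$. The integrand is therefore at most
\[
K\prod_{j=1}^p\big(\mathbf 1\{|u_j|\le1\}+e^{-au_j^2}\big),
\]
which is integrable and does not depend on $b$. Along any convergent sequence in $[0,\infty]^p$, the integrands converge almost everywhere to the integrand at the limit. So $\widetilde F_A$ is continuous by dominated convergence. It is also positive, and we set $H=\widetilde F_A/\widetilde F_B$.

To evaluate $\widetilde F_A(b)$, integrate out the coordinates with $b_j=\infty$. This leaves the density of $(X_J,X_M)$, whose value at $(0,y)$ is $(2\pi)^{-|J|/2}(\det A_J)^{-1/2}\phi_{A_{M|J}}(y)$. Each $u_j$ with $j\in J$ contributes a factor 2. Hence
\[
\widetilde F_A(b)=(2/\pi)^{|J|/2}\,(\det A_J)^{-1/2}\ \frac{F_{A_{M|J}}(b_M)}{\prod_{j\in M}(b_j\wedge1)} .
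\]
Dividing by the same expression for $B$ gives \eqref{face}.
\end{proof}

We can now prove \eqref{ratio}. By \eqref{face}, the values of $H$ at the vertices $\{0,\infty\}^p$ are the numbers $(\det B_J/\det A_J)^{1/2}$. By compactness, $H$ attains its minimum at some $b^*\in[0,\infty]^p$. Let $J$ and $M$ be the sets attached to $b^*$ in Lemma \ref{boundary}.

If $M=\emptyset$, then $b^*$ is a vertex. Otherwise, keep the coordinates outside $M$ fixed and let $b_M$ range over $(0,\infty)^M$. By \eqref{face}, the ratio $F_{A_{M|J}}/F_{B_{M|J}}$ attains a positive minimum over this set at $b^*_M$. By Lemma \ref{minimum} it is constant. Thus $H$ equals its minimum on the whole face, and letting $b_M\to0$ shows that it does so at a vertex. In both cases
\[
\min_{[0,\infty]^p}H=\min_J\,(\det B_J/\det A_J)^{1/2}.
\]
Exchanging $A$ and $B$ gives the maximum. This proves \eqref{ratio}, and the bounds are sharp because $(0,\infty)^p$ is dense in the cube.

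If one of the bounds is attained in $(0,\infty)^p$, then Lemma \ref{minimum} gives $H\equiv1$. The values at the vertices then show that $A$ and $B$ have the same principal minors.

\subsection{Singular matrices and the converse}

Let $A$ and $B$ be arbitrary covariance matrices, and assume (ii). For $\epsilon>0$,
\[
\det(A+\epsilon I)_J=\sum_{L\subset J}\epsilon^{|J|-|L|}\det A_L ,
\]
and similarly for $B$. So (ii) also holds for the nonsingular matrices $A+\epsilon I$ and $B+\epsilon I$. By \eqref{ratio}, $F_{A+\epsilon I}(b)\ge\kappa F_{B+\epsilon I}(b)$ for $b\in(0,\infty)^p$. A centered normal variable, degenerate or not, has no atom at $\pm b_j$. We may therefore let $\epsilon\to0$ by weak convergence. Monotone limits extend the inequality first to infinite and then to zero coordinates, which proves (i).

Conversely, assume (i). Taking all $b_j=\infty$ gives $\kappa\le1$, which is (ii) for $J=\emptyset$. Now fix $J\neq\emptyset$ and $t>0$. Put $b_j=\infty$ for $j\notin J$, and let the $b_j$, $j\in J$, be independent random variables with $\PP(b_j\ge s)=e^{-ts^2/2}$ for $s\ge0$. By Fubini's theorem,
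\[
\EE\,F_A(b)=\EE\exp\Big(-\frac t2\sum_{j\in J}X_j^2\Big)=\det(I+tA_J)^{-1/2}.
\]
Thus (i) gives $\kappa^2\det(I+tA_J)\le\det(I+tB_J)$. Dividing by $t^{|J|}$ and letting $t\to\infty$ yields (ii). \qed

\section{Proofs of the other results}

\subsection{Proof of Theorem \ref{process}}

Assume (i). The set $\{g\in C(T):|g|\le b\}$ is the intersection over $x\in T$ of the closed sets $\{g:|g(x)|\le b(x)\}$. Since $C(T)$ is a separable metric space, it is the intersection of countably many of them. Apply Theorem \ref{main} to the first $p$ of the corresponding points and let $p\to\infty$. This gives (ii), which contains (iii).

Assume (iii). Fix distinct points $x_1,\dots,x_p$ and numbers $b_1,\dots,b_p\in(0,\infty)$. Let $A$ and $B$ be the matrices of $R$ and $S$ at these points, and put
\[
b^{(k)}(x)=\min_j\big(b_j+k\|x-x_j\|\big).
\]
If $|g|\le b^{(k)}$, then $|g(x_j)|\le b_j$ for all $j$. If $g$ is continuous and $|g(x_j)|<b_j$ for all $j$, then $|g|\le b^{(k)}$ for all large $k$. Hence $F_R(b^{(k)})\to F_A(b_1,\dots,b_p)$, and likewise for $S$ and $B$. It follows that $F_A\ge F_B$ on $(0,\infty)^p$, and on $[0,\infty]^p$ by monotone limits. Theorem \ref{main} gives $\det A\le\det B$. If points are repeated, both determinants are zero. \qed

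\subsection{Proof of Theorem \ref{pairs}}

By Theorem \ref{main}, we may replace $F_A\ge F_B$ by $A\preceq B$ throughout.

\smallskip
(a) Necessity follows from the minors of order 2. For sufficiency, assume $|A_{jk}|\ge|B_{jk}|$ for all $j,k$, and let $J=\{j_1<\dots<j_m\}$.

Suppose first that $B$ is Markov. The determinant of a covariance matrix is the product of the variances of the errors made in predicting each variable linearly from the preceding ones. Using only the last preceding variable can only increase these variances, and in the Markov case it leaves them unchanged. Therefore
\[
\det A_J\le\prod_{l=1}^{m-1}\big(1-A_{j_lj_{l+1}}^2\big)\le\prod_{l=1}^{m-1}\big(1-B_{j_lj_{l+1}}^2\big)=\det B_J .
\]

Suppose next that $A_{jk}\le0$ for $j\ne k$. We use the classical argument for Ostrowski's determinant inequality. Write $A_J=I-N$ and $B_J=I-N'$, so that $|N'|\le N$ entrywise. By the Perron--Frobenius theorem, the spectral radius of $N$ is its largest eigenvalue, which is at most 1. The spectral radius of $N'$ is no larger. For $0<t<1$,
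\[
\log\det(I-tN')=-\sum_{k\ge1}\frac{t^k}k\tr\big((N')^k\big)\ \ge\ -\sum_{k\ge1}\frac{t^k}k\tr(N^k)=\log\det(I-tN).
\]
Letting $t\to1$ gives $\det B_J\ge\det A_J$.

\smallskip
(b) and (c). Put $Q=B^{-1}$ and $s_j=\sum_kQ_{jk}$. For every symmetric matrix $E$,
\begin{equation}\label{trace}
\tr(QE)=\sum_{v\in\mathcal V}w_v\,v^\top Ev,\qquad\text{where}\quad w_{e_j}=s_j,\quad w_{e_j-e_k}=-Q_{jk}.
\end{equation}
Assume the conditions on $A$ and $B$ in (b), or those in (c). Then every term of \eqref{trace} is nonpositive for $E=A-B$, so $\tr(B^{-1}A)\le p$. The eigenvalues of $B^{-1}A$ are nonnegative, and the inequality of arithmetic and geometric means gives $\det A\le\det B$.

The conditions on $A$ clearly pass to principal submatrices. So do those on $B$. Indeed, if the index $m$ is deleted from $B$, the new inverse has entries and row sums
\[
Q_{jk}-\frac{Q_{jm}Q_{mk}}{Q_{mm}}\qquad\text{and}\qquad s_j-\frac{Q_{jm}\,s_m}{Q_{mm}} .
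\]
The off-diagonal entries remain nonpositive, and in case (c) the row sums remain nonnegative. Hence $A\preceq B$.

Conversely, suppose that the condition on $B$ fails. Then $w_{v_0}<0$ for some $v_0\in\mathcal V$, and in case (b) we can take $v_0$ of the form $e_j-e_k$. The map $E\mapsto(v^\top Ev)_{v\in\mathcal V}$ is a linear bijection from the symmetric matrices onto $\RR^{\mathcal V}$. Choose $E$ with $v_0^\top Ev_0=-1$ and $v^\top Ev=0$ for the other $v\in\mathcal V$. For small $t>0$, the matrix $A=B+tE$ is positive definite and satisfies the stated conditions. However,
\[
\frac{d}{dt}\log\det(B+tE)\Big|_{t=0}=\tr(QE)=-w_{v_0}>0,
\]
so $\det A>\det B$ for small $t$, and $A\preceq B$ fails. \qed

\subsection{Proofs of Corollaries \ref{rough} and \ref{finite}}

{\it Corollary \ref{rough}(a).} Define $\tau(x)$ in the same way as $\Theta(\rho)$, using partitions of $[0,x]$, with $\tau(0)=0$. Appending a point $x'>x$ to such a partition shows that
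\[
\tau(x')\ge\tau(x)+\log\big(1/|\rho(x,x')|\big).
\]
Thus $\tau$ is nondecreasing with values in $[0,\theta]$, and $|\rho(x,x')|\ge e^{-|\tau(x)-\tau(x')|}$. For $x_1<\dots<x_p$, the correlation matrix of the variables $U(\tau(x_j))$ is Markov. By Theorem \ref{pairs}(a),
\[
\PP\Big(\max_j|\GG(0,\rho)(x_j)|\le c\Big)\ge\PP\Big(\max_j|U(\tau(x_j))|\le c\Big)\ge\Psi(c,\theta).
\]
Let the grid increase to a dense set to obtain the inequality. If $\rho(x,x')=e^{-\theta|x-x'|}$, then $\Theta(\rho)=\theta$ and $\GG(0,\rho)$ has the law of $U(\theta\,\cdot)$, so equality holds. \qed

\medskip\noindent
{\it Corollary \ref{rough}(b).} We use the known fact that, for $\beta\le1/2$ and distinct points $x_j>0$, the matrix
\[
S(x_j,x_k)=\tfrac12\big(x_j^{2\beta}+x_k^{2\beta}-|x_j-x_k|^{2\beta}\big)
\]
is a potential. It holds because $S$ is a multiple of the Green function of the symmetric stable process of index $1+2\beta$ killed at zero; see Eisenbaum (2003) and Marcus and Rosen (2006, Chapter 13). By assumption, the variances of the values and increments of $G$ are at most those under $S$. Theorems \ref{pairs}(c) and \ref{main} then order the determinants at points of $(0,1]$. If one of the points is 0, both determinants vanish. Hence $R\preceq S$, and Theorem \ref{process} applies. \qed

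\medskip\noindent
{\it Corollary \ref{finite}.} If $v^\top Av>0$, then $v^\top\widehat Av/v^\top Av$ has the law $\chi^2_{n-1}/(n-1)$. By the union bound, the event
\[
\Omega_0=\big\{v^\top Av\le v^\top\widehat Av/q\ \text{ for all }v\in\mathcal V\big\}
\]
has probability at least $1-\delta$. On $\Omega_0$ we have $v^\top Av\le\widehat\lambda^2\,v^\top Bv$ for all $v\in\mathcal V$. If $\widehat\lambda>0$, the matrix $\widehat\lambda^2B$ is a potential, and Theorem \ref{pairs}(c) gives
\[
F_A(\widehat\lambda b)\ge F_{\widehat\lambda^2B}(\widehat\lambda b)=F_B(b)\ge1-\gamma .
\]
If $\widehat\lambda=0$ at a point of $\Omega_0$, then $A=0$ and $F_A(\widehat\lambda b)=1$. Finally, the vector with coordinates $\sqrt n\,(\overline Y_j-\mu(x_j))$ has law $N_p(0,A)$ and is independent of $\widehat A$. The coverage therefore equals $\EE\,F_A(\widehat\lambda b)$, which is at least $(1-\gamma)\PP(\Omega_0)$. \qed

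\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} {\bf 6}, 170--176.

\item Bastian, P. and Kutta, T. (2026). Simultaneous inference for partially observed functional time series. arXiv:2606.31269.

\item B{\o}lviken, E. (1982). Probability inequalities for the multivariate normal with non-negative partial correlations. {\it Scand. J. Statist.} {\bf 9}, 171--174.

\item Cao, G., Yang, L. and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. {\it J. Nonparametr. Stat.} {\bf 24}, 359--377.

\item Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. {\it Statist. Sinica} {\bf 21}, 1735--1765. arXiv:0908.1980.

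\item DeLong, D. M. (1981). Crossing probabilities for a square root boundary by a Bessel process. {\it Comm. Statist. Theory Methods} {\bf 10}, 2197--2213.

\item Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. {\it Ann. Statist.} {\bf 48}, 1168--1192.

\item Eisenbaum, N. (2003). On the infinite divisibility of squared Gaussian processes. {\it Probab. Theory Related Fields} {\bf 125}, 381--392.

\item Horn, R. A. and Johnson, C. R. (2013). {\it Matrix Analysis.} Second edition. Cambridge University Press.

\item Karlin, S. and Rinott, Y. (1981). Total positivity properties of absolute value multinormal variables with applications to confidence interval estimates and related probabilistic inequalities. {\it Ann. Statist.} {\bf 9}, 1035--1049.

\item Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. {\it Ann. Math. Statist.} {\bf 38}, 1853--1867.

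\item Kraus, D. (2019). Inferential procedures for partially observed functional data. {\it J. Multivariate Anal.} {\bf 173}, 583--603.

\item Lata{\l}a, R. and Matlak, D. (2017). Royen's proof of the Gaussian correlation inequality. In {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Math. {\bf 2169}, 265--275. Springer.

\item Lieb, E. H. (1990). Gaussian kernels have only Gaussian maximizers. {\it Invent. Math.} {\bf 102}, 179--208.

\item Liebl, D. and Reimherr, M. (2023). Fast and fair simultaneous confidence bands for functional parameters. {\it J. Roy. Statist. Soc. Ser. B} {\bf 85}, 842--868.

\item Marcus, M. B. and Rosen, J. (2006). {\it Markov Processes, Gaussian Processes, and Local Times.} Cambridge University Press.

\item Milman, E. (2025). Gaussian correlation via inverse Brascamp--Lieb. arXiv:2501.11018.

\item Naiman, D. Q. (1986). Conservative confidence bands in curvilinear regression. {\it Ann. Statist.} {\bf 14}, 896--906.

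\item Nakamura, S. and Tsuji, H. (2024). A generalized Legendre duality and Gaussian saturation. arXiv:2409.13611.

\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. {\it Biometrika} {\bf 41}, 351--360.

\item Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. {\it Far East J. Theor. Stat.} {\bf 48}, 139--145.

\item Royen, T. (2015). Some probability inequalities for multivariate gamma and normal distributions. arXiv:1507.00528.

\item Schechtman, G., Schlumprecht, T. and Zinn, J. (1998). On the Gaussian measure of the intersection. {\it Ann. Probab.} {\bf 26}, 346--357.

\item Shao, Q.-M. (2003). A Gaussian correlation inequality and its applications to the existence of small ball constant. {\it Stochastic Process. Appl.} {\bf 107}, 269--287.

\item \Sidak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. {\it J. Amer. Statist. Assoc.} {\bf 62}, 626--633.

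\item \Sidak, Z. (1968). On multivariate normal probabilities of rectangles: their dependence on correlations. {\it Ann. Math. Statist.} {\bf 39}, 1425--1434.

\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. {\it Bell System Tech. J.} {\bf 41}, 463--501.

\item Telschow, F. J. E. and Schwartzman, A. (2022). Simultaneous confidence bands for functional data using the Gaussian kinematic formula. {\it J. Statist. Plann. Inference} {\bf 216}, 70--94.
\end{description}

\end{document}
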